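# A sharp complexity threshold for tuning the shift-splitting fixed point iteration on $x-B|x|=b$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of choosing the shift $\alpha$ and the relaxation parameter $\omega$ of the shift-splitting fixed point iteration (FPI-SS) method. We consider equations $x-B|x|=b$ of order $n$ with $\|B\|<1$, zero initial vectors, exact arithmetic, and a fixed tolerance $\varepsilon\le 1/8$ on the relative residual. The curve $\omega=2\alpha/(1+\alpha)$ is a threshold. On and below it, a grid of size polynomial in the iteration count matches the best parameters, provided the tolerance is doubled. On any arc strictly between this curve and the line $\omega=2$ along which $\omega/\alpha$ is not constant, the optimal iteration count is NP-hard to approximate within a factor $2^{\Omega(n)}$. The same hardness holds when all positive parameters are allowed. We also prove an unconditional lower bound for tuning by trial runs, exponential in the optimal iteration count. In the hard examples $1-\|B\|$ is exponentially small, which is unavoidable.

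**Keywords** Generalized absolute value equation · Shift-splitting · Fixed point iteration · Optimal parameters · NP-hardness

**Mathematics Subject Classification** 65H10 · 65F10 · 65Y20 · 68Q17

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the generalized absolute value equation (GAVE) [1] asks for a vector $x$ with

$$Ax-B|x|=b. \tag{1}$$

The general problem is NP-hard [2]. If $\|A^{-1}B\|<1$, however, the solution is unique and the Picard iteration [3] converges to it. The SOR-like method [4] and the fixed point iteration (FPI) method [5] try to accelerate this iteration by relaxation. Li, Li and Dou [6] combined the FPI method with the shift-splitting of [7] as follows.

**Algorithm 1** (The FPI-SS method [6]). Choose $\alpha,\omega>0$ with $\alpha I+A$ nonsingular. For $k=0,1,2,\dots$, compute

$$\begin{cases}x^{(k+1)}=(\alpha I+A)^{-1}\big[(\alpha I-A)x^{(k)}+2(By^{(k)}+b)\big],\\ y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|.\end{cases} \tag{2}$$

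With $\delta=\|(\alpha I+A)^{-1}(\alpha I-A)\|$ and $\beta=2\|(\alpha I+A)^{-1}B\|$, they proved convergence when

$$\delta+\beta<1,\qquad 0<\omega<\frac{2}{1+\delta+\beta}. \tag{3}$$

Their experiments start from $x^{(0)}=y^{(0)}=0$, as we always do below. They report the iteration count

$$\mathrm{IT}_\varepsilon(\alpha,\omega)=\min\{k:\|r^{(k)}\|\le\varepsilon\|b\|\},\qquad r^{(k)}=Ax^{(k)}-B|x^{(k)}|-b,$$

for $\varepsilon=10^{-6}$, with parameters optimized experimentally for each equation. They leave open how optimal or quasi-optimal parameters should be chosen.

The range (3) was later enlarged in [8], and optimal parameters for the SOR-like and FPI methods were studied in [9, 10]. These works rest on norm bounds for the error, which do not determine the iteration count of a given equation. Iteration counts are treated directly in data-driven algorithm design. Gupta and Roughgarden [11] discretize the step size of gradient descent by a Lipschitz argument, and Khodak et al. [12] learn the SOR parameter for linear systems. The closest negative results that we know are those of Sharma [13], who proves that several empirical tuning problems are NP-hard and that one gradient step size can encode many independent choices on piecewise quadratic objectives.

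In this paper, we locate the parameters for which the problem left open in [6] becomes intractable. Let $A=I$ and $\|B\|<1$, and fix $\varepsilon\in(0,1/8]$. Call a compact arc $\Lambda$ in the $(\alpha,\omega)$-plane *admissible* if $\omega/\alpha$ is not constant on it and all its points satisfy

$$\alpha>0,\qquad \frac{2\alpha}{1+\alpha}<\omega<2. \tag{4}$$

Every nonempty open subset of the region (4) contains such an arc. We prove the following.

- If a pair with $\omega\le2\alpha/(1+\alpha)$ reaches the tolerance $\varepsilon$ within $K$ steps, then a point of a fixed grid of size polynomial in $K$ reaches $2\varepsilon$ at least as soon (Theorem 1).
- For every admissible arc, it is NP-hard to distinguish equations solved in $O(n)$ steps at some point of the arc from equations that need $2^{\Omega(n)}$ steps for all $\alpha,\omega>0$, even at tolerance $1/4$ (Corollary 1).
- For every admissible arc, a grid with the property in the first item needs $2^{\Omega(K)}$ points. Adaptive and randomized trial runs that observe only the stopping test obey a similar bound (Corollary 2).

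The lower bounds hold a fortiori when a general matrix $A$ is allowed. We are not aware of an earlier hardness result for tuning a GAVE iteration.

Our proof of Theorem 1 is a discretization argument of the kind used in [11]. The construction uses two familiar ideas from neural networks: extracting bits by piecewise linear maps [14, 15], and testing clauses by such maps [16]. The main work is to make these devices operate inside (2) with $\|B\|<1$, to amplify their output to a fixed tolerance, and to control the iteration for *all* positive parameters.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\min\emptyset=\infty$. A *signal* is a scalar or vector sequence $u=(u^{(k)})_{k\ge0}$, identified with the formal series $\sum_ku^{(k)}\zeta^k$. Products of series are convolutions. Absolute values, inequalities and nonlinear maps act on signals separately at each time $k$.

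Section 2 rewrites the method as a convolution equation. Section 3 treats the parameters below the threshold. Section 4 constructs the hard examples, and Section 5 proves the lower bounds. Section 6 concludes the paper.

## 2 The FPI-SS method in convolution form

From now on $A=I$. Put

$$c=\frac{\alpha-1}{\alpha+1}\in(-1,1),\qquad g=1-\omega,\qquad \kappa=(1-c)(1-g)>0.$$

Then (2) becomes

$$x^{(k+1)}=cx^{(k)}+(1-c)(By^{(k)}+b),\qquad y^{(k+1)}=gy^{(k)}+(1-g)|x^{(k+1)}|. \tag{5}$$

Eliminating $y$ and using the zero initial vectors, we obtain

$$x=\theta b+HB|x|,\qquad \theta^{(k)}=1-c^k,\qquad H=\sum_{j\ge1}H_j\zeta^j=\frac{\kappa\zeta}{(1-c\zeta)(1-g\zeta)}. \tag{6}$$

Since $H$ has no constant term, (6) determines each iterate from the earlier ones. Note that $0\le\theta\le2$ and

$$1-H=\frac{(1-\zeta)(1-cg\zeta)}{(1-c\zeta)(1-g\zeta)},\qquad E:=\theta-H\theta=\frac{(1-c)\zeta(1-cg\zeta)}{(1-c\zeta)^2(1-g\zeta)}. \tag{7}$$

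For $\omega<2$, define

$$G=\frac{(1-c)(1-g)}{(1+c)(1+g)}=\frac{\omega}{\alpha(2-\omega)}.$$

The conditions $G>1$, $c+g<0$ and $\omega>2\alpha/(1+\alpha)$ are then equivalent.

**Remark 1** The scheme (5) contains the FPI method ($c=0$), the unrelaxed shift-splitting method ($g=0$), and the SOR-like method with parameter in $(0,2)$ ($c=g$). The SOR splitting of $A=I$ with parameter in $(0,2)$ and its HSS splitting also have iteration matrices $cI$ with $|c|<1$. Hence (5) covers the variants proposed in the conclusion of [6] as well.

We need two lemmas. The first explains the threshold: below it $H$ is an averaging operator, while above it a chain of absolute values can amplify a signal.

**Lemma 1** *Let $\omega<2$. Then $\sum_j|H_j|=\max\{1,G\}$. If $G>1$ and the signal $u\ge0$ is supported on times of one parity, then*

$$H|Hu|=Su,\qquad S=\frac{\kappa^2\zeta^2}{(1-c^2\zeta^2)(1-g^2\zeta^2)}.$$

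*The signal $Su$ is again nonnegative and supported on times of one parity, and $S(1)=G$.*

*Proof* We have $H_j=\kappa\sum_{i=0}^{j-1}c^ig^{j-1-i}$. If $c+g\ge0$, we may assume by symmetry that $c\ge|g|$. The sum equals $(c^j-g^j)/(c-g)$, or $jc^{j-1}$ when $c=g$, so it is nonnegative. Thus $\sum_j|H_j|=H(1)=1$.

If $c+g<0$, the same argument for $(-c,-g)$ gives $|H_j|=(-1)^{j-1}H_j$. Hence $\sum_j|H_j|\zeta^j=-H(-\zeta)$, whose value at $\zeta=1$ is $G$. If $u\ge0$ is supported on one parity, all terms of $\sum_jH_ju^{(k-j)}$ have the same sign. Therefore $|Hu|=-H(-\zeta)u$. Since $-H(\zeta)H(-\zeta)=S$, the lemma follows. ∎

We call $(\alpha,\omega)$ *tame* if $|cg|\le1$ and $\kappa\le400(1+cg)$. Every pair with $\omega<2$ is tame. Indeed, $\kappa\le4$ settles the case $cg\ge0$. If $c>0>g>-1$, then $1+cg\ge1-c\ge\kappa/2$, and the remaining case is symmetric.

**Lemma 2** *Let $T\ge1$, let $\eta=2^{-50}T^{-13}$, and put*

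$$\Gamma=\sum_{j\ge1}\Gamma_j\zeta^j=\frac{H}{1-(1-\eta)H}.$$

*For every tame pair and $1\le j\le T$,*

$$\frac{\kappa^2}{1600}\le\Gamma_j\le\kappa\sum_{i=0}^{j-1}(cg)^i\le800j.$$

*Proof* By (7), the series $\Gamma^0=H/(1-H)$ has coefficients $\Gamma^0_j=\kappa\sum_{i<j}(cg)^i$. The sum lies between $\min\{1,1+cg\}$ and $j$. Tameness gives $\kappa\le800\min\{1,1+cg\}$, so

$$\kappa^2/800\le\Gamma_j^0\le\kappa j\le800j.$$

Moreover, $\Gamma=\Gamma^0-\eta\Gamma^0\Gamma$. If $0\le\Gamma_i\le\Gamma_i^0$ for all $i<j$, then

$$0\le\Gamma_j^0-\Gamma_j\le\eta\kappa^2T^3\le\kappa^2/1600.$$

The result follows by induction. ∎

## 3 Parameter selection below the threshold

For $0<\nu\le1$, let

$$\Pi_\nu=\Big\{(\alpha,\omega):\alpha>0,\ 0<\omega\le\frac{2\alpha}{\alpha+\nu}\Big\}.$$

This is the set of positive pairs with $\omega<2$ and $\nu G\le1$. In particular, $\Pi_1$ is the region on and below the threshold.

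**Theorem 1** *Let $A=I$, $\|B\|\le\nu\le1$, $0<\varepsilon\le1$ and $K\ge1$. Put $N=\lceil26K^5/\varepsilon\rceil$, and let $\mathcal G$ consist of the fewer than $4N^2$ pairs in $\Pi_\nu$ for which $Nc$ and $Ng$ are integers. If $\pi\in\Pi_\nu$ and $\mathrm{IT}_\varepsilon(\pi)\le K$, then*

$$\min_{\pi'\in\mathcal G}\mathrm{IT}_{2\varepsilon}(\pi')\le\mathrm{IT}_\varepsilon(\pi).$$

*Proof* By homogeneity, assume $\|b\|=1$. Define $\pi'$ by

$$c'=\min\{\lceil Nc\rceil,N-1\}/N,\qquad g'=\min\{\lceil Ng\rceil,N-1\}/N.$$

If $c'\ge c$ and $g'\ge g$, then $G'\le G$. Otherwise one of $c',g'$ equals $1-1/N$, so $c'+g'\ge0$ and $G'\le1$. In both cases $\pi'\in\mathcal G$.

We have $|c-c'|,|g-g'|\le1/N$, $\kappa,\kappa'\le4$ and $|\kappa-\kappa'|\le4/N$. Consequently,

$$|\theta^{(j)}-\theta'^{(j)}|\le j/N,\qquad |H_j-H'_j|\le4j^2/N.$$

Lemma 1 gives $\|B\|\sum_j|H_j|\le1$, so (6) yields $\|x^{(k)}\|\le2k$ by induction. Put $D_k=\max_{j\le k}\|x^{(j)}-x'^{(j)}\|$. From

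$$x-x'=(\theta-\theta')b+HB(|x|-|x'|)+(H-H')B|x'|,$$

we obtain, for $1\le k\le K$,

$$D_k\le\frac KN+D_{k-1}+\frac{4K^3}{N}(2K+D_{k-1}).$$

If $D_{k-1}\le1$, the right side is at most $D_{k-1}+13K^4/N$. Induction gives $D_K\le13K^5/N\le\varepsilon/2$. Thus the two residuals differ by at most $\varepsilon$ at every step up to $K$. ∎

For rational data, running $K$ steps at each point of $\mathcal G$ takes time polynomial in the input size, $K$ and $1/\varepsilon$. The rounding in the proof preserves each of the three one-parameter families in Remark 1.

**Remark 2** For $A=I$ and $\nu=\|B\|>0$, condition (3) reads

$$\nu<\min\{1,\alpha\},\qquad 0<\omega<\frac{1+\alpha}{\max\{1,\alpha\}+\nu}.$$

The last bound is at most $2\alpha/(\alpha+\nu)$. This is clear for $\alpha\ge1$, and for $\alpha<1$ it is equivalent to $(1-\alpha)(\alpha-\nu)\ge0$. Hence Theorem 1 covers the whole range (3) when $A=I$.

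## 4 Construction of the hard examples

Fix $\varepsilon\in(0,1/8]$ and an admissible arc $\Lambda$. All constants below, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\varepsilon$ and $\Lambda$. Write $t=\omega/\alpha$. Choose rational numbers $t_0,h>0$ and $w,\rho\in(0,1)$ such that

$$[t_0,t_0+h]\subset t(\Lambda),\qquad 0,1\notin[t_0-h,t_0+2h],$$

$$w^2\min_\Lambda G>1,\qquad \max_\Lambda\max\{|c|,|g|\}<\rho.$$

Let $\Phi$ be a 3-CNF formula, that is, a conjunction of clauses, each a set of at most three literals. Suppose that it has $m\le L$ variables and at most $L$ clauses, where $L$ is a sufficiently large integer. Put

$$T=2^L,\qquad\eta=2^{-50}T^{-13}.$$

On $\Lambda$, the numbers $\kappa$, $\theta^{(k)}$ for $k\ge1$, and $\Gamma_j$ for $1\le j\le T$ all lie between two positive constants. For $\Gamma_j$ this follows from Lemma 2.

The equation will contain one slow unknown, which by itself needs more than $T$ steps to approach its limit. The other unknowns read a truth assignment from the digits of $\omega/\alpha$ and test it. If it satisfies $\Phi$, they emit one pulse, which is amplified by Lemma 1 and pushes the slow unknown to its limit.

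**The maps.** We define maps $F_0,\dots,F_{m+2}$ of the form $F_j(z)=P_j|Q_jz|$, where the rational matrices $P_j,Q_j$ are read off from the formulas. Such maps are positively homogeneous. We use

$$\mu(u,v)=\min\{|u|,|v|\}=|u|+|v|-\tfrac12|u+v|-\tfrac12|u-v|$$

and

$$\Delta_\tau(u,v)=\frac{|v-(\tau-h)u|-2|v-\tau u|+|v-(\tau+h)u|}{2h}.$$

Since $\Delta_\tau(1,t)=\max\{0,1-|t-\tau|/h\}$, the map $F_0=(\Delta_{t_0}+\Delta_{t_0+h},\ \Delta_{t_0+h})$ satisfies

$$F_0(1,0)=F_0(1,1)=0,\qquad F_0(1,t_0+h\sigma)=(1,\sigma)\quad(0\le\sigma\le1). \tag{8}$$

For $1\le j\le m$ and $v=(v_1,\bar v_1,\dots,v_{j-1},\bar v_{j-1})$, let

$$F_j(e,u,v)=\big(|e|,\ |2u-e|,\ |v|,\ |2u|-\mu(2u,e),\ |e|-\mu(2u,e)\big).$$

The two new entries $v_j,\bar v_j$ represent the $j$th variable and its negation. We write $v_\ell$ for the entry representing a literal $\ell$. Finally, let

$$F_{m+1}(e,u,v)=\big(|e|,\Psi(2^{-m}u,v)\big),\qquad F_{m+2}(e,u)=|e|,$$

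where, with $\mathcal C$ running over the clauses,

$$\Psi(U,v)=\sum_{\mathcal C}\Big(|U|-\mu\Big(U,\sum_{\ell\in\mathcal C}v_\ell\Big)\Big)+\sum_{i=1}^m\mu(v_i,\bar v_i)-|U|.$$

Only $F_{m+1}$ depends on $\Phi$.

For $v\in\mathbb R^{2m}$, let $a(v)\in\{0,1\}^m$ be the assignment with $a(v)_i=1$ exactly when $|v_i|\ge|\bar v_i|$. For $a\in\{0,1\}^m$ and $\xi\in[0,\frac12]$, define

$$u_m=\xi,\qquad u_{j-1}=\frac{1+(2a_j-1)u_j}{2},\qquad t_a(\xi)=t_0+hu_0.$$

Then $t_a$ is a nonconstant affine function with values in $[t_0,t_0+h]$. Let $\#(a)$ be the number of clauses falsified by $a$.

**Lemma 3**

1. *If $a(v)$ does not satisfy $\Phi$, then $\Psi(U,v)\ge0$ for all $U\in\mathbb R$.*
2. *For every assignment $a$ and every $\xi\in[0,\frac12]$,*
$$F_{m+1}\circ\cdots\circ F_0(1,t_a(\xi))=\big(1,\ (\#(a)-1)2^{-m}\xi\big).$$

*Proof* (1) Take a falsified clause. Its literals belong to distinct variables, and each has $|v_\ell|=\mu(v_i,\bar v_i)$ for its variable $i$. Its term in $\Psi$ is therefore at least $|U|-\sum_i\mu(v_i,\bar v_i)$. The other clause terms are nonnegative.

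(2) We have $2u_{j-1}-1=(2a_j-1)u_j$. By (8) and induction, the output of $F_m$ is $(1,\xi,v)$, where the true literal of variable $j$ has entry $u_j$ and the false literal has entry $0$. Also,

$$\min\{u_{j-1},1-u_{j-1}\}=\tfrac12(1-u_j)\ge\tfrac12\min\{u_j,1-u_j\},$$

so every $u_j$ is at least $U=2^{-m}\xi$. Hence a satisfied clause contributes $0$, a falsified clause contributes $U$, and all $\mu(v_i,\bar v_i)$ vanish. ∎

**The signals.** For any positive parameters, define

$$o_0=F_0(\theta,H\theta),\qquad o_j=F_j(Ho_{j-1})\quad(1\le j\le m+2).$$

Let $\psi$ be the second component of $o_{m+1}$, and let $\chi=o_{m+2}\ge0$.

At times $0,1,2$, the pair $(\theta,H\theta)$ equals $(0,0)$, $\theta^{(1)}(1,0)$ and $\theta^{(2)}(1,t)$, because $\kappa/(1+c)=\omega/\alpha$. By (8), homogeneity and $H_1=\kappa$, the signal $o_j$ vanishes before time $j+2$, and

$$o_j^{(j+2)}=\kappa^j\theta^{(2)}F_j\circ\cdots\circ F_0(1,t).$$

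Thus $\psi$ vanishes before time $m+3$ and $\chi$ vanishes before time $m+4$. If $t=t_a(\xi)$, Lemma 3 gives

$$\psi^{(m+3)}=\kappa^{m+1}\theta^{(2)}(\#(a)-1)2^{-m}\xi,\qquad \chi^{(m+4)}=\kappa^{m+2}\theta^{(2)}. \tag{9}$$

To control later times, we use the norm $\|u\|_\rho=\sum_k\rho^{-k}\|u^{(k)}\|_\infty$, for which $\|Hu\|_\rho\le\|H\|_\rho\|u\|_\rho$. Let $\mathbf 1$ be the constant signal. On $\Lambda$, the series $H$, $\theta-\mathbf 1$ and $E$ have norm $O(1)$. Since $F_0$ is Lipschitz and $F_0(1,1)=0$, it follows that $\|o_0\|_\rho=O(1)$. Each later map increases the maximum norm by a factor at most $3$, except $F_{m+1}$, for which the factor is at most $2L+1$. Hence

$$\|o_j\|_\rho\le2^{O(L)}\qquad\text{on }\Lambda,\quad 0\le j\le m+2. \tag{10}$$

Put $f=\psi+W\chi$ with $W=2^{C_1L}$. At a point of $\Lambda$ with $t=t_a(\xi)$, and for $m+5\le k\le T$, (9) and (10) give

$$(\Gamma f)^{(k)}\ge W\,\Gamma_{k-m-4}\,\chi^{(m+4)}-O(\|\psi\|_\rho)\ge W2^{-O(L)}-2^{O(L)}.$$

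We fix the integer $C_1$ so large that, at all such points,

$$(\Gamma f)^{(k)}\ge0\qquad(m+5\le k\le T). \tag{11}$$

**The equation.** Let $d=C_3L$, where the positive integer $C_3$ will be fixed in the proof of Theorem 2. Consider scalar unknowns $x_1,x_2,p,q,z_1,\dots,z_{2d},s$ and vector unknowns $X_0,\dots,X_{m+2}$. With the abbreviation

$$Y=\tfrac{1-\eta}{2}\big(|p|+|q|-|x_1|\big)+\big(P_{m+1}|X_{m+1}|\big)_2+WP_{m+2}|X_{m+2}|,$$

the equations are

$$\begin{aligned}
x_1&=1,& x_2&=\tfrac12|x_1|,\\
X_0&=Q_0(1,|x_1|)^{\mathrm T},& X_j&=Q_jP_{j-1}|X_{j-1}|\quad(1\le j\le m+2),\\
p&=Y,& q&=Y+1,\\
z_1&=\tfrac{w\lambda}{2}\big(|p|-|q|+|x_1|\big),& z_{j+1}&=w|z_j|\quad(1\le j<2d),\\
s&=(1-\eta)|s|+\tfrac\eta2|z_{2d}|+1.
\end{aligned} \tag{12}$$

We write (12) as $x-B|x|=b$ for the scaled vector

$$x=(x_1,x_2,\lambda_0X_0,\dots,\lambda_{m+2}X_{m+2};\ \lambda p,\lambda q,z_1,\dots,z_{2d},s).$$

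Its order satisfies $L\le n=O(m^2+L)$, and $B$ has $O(n)$ nonzero entries.

**Lemma 4** *The scales $\lambda_j,\lambda$ can be chosen as powers of two in $[2^{-O(L)},\frac12]$, independently of $\Phi$ and $d$, so that*

$$\|B\|\le1-\eta/4,\qquad 1<\|b\|<2,\qquad \lambda\|f\|_\rho\le1\ \text{ on }\Lambda.$$

*Proof* For $j\le m$, the matrices $P_j,Q_j$ have bounded absolute row and column sums, and hence bounded norms. For $j=m+1,m+2$, their norms are bounded by a polynomial in $L$. We can therefore choose the $\lambda_j$ as stated, with

$$\lambda_0\|Q_0\|\le\tfrac18,\qquad \frac{\lambda_j}{\lambda_{j-1}}\|Q_jP_{j-1}\|\le\tfrac18.$$

Partition $x$ at the semicolon, so that

$$B=\begin{pmatrix}B_1&0\\B_2&B_3\end{pmatrix}.$$

Apart from one entry $\frac12$, the matrix $B_1$ has at most one nonzero block in each block row and block column, of norm at most $\frac18$. Thus $\|B_1\|\le\frac58$. For any vector $y$ indexed by the second group of unknowns,

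$$\|B_3y\|^2=\tfrac{(1-\eta)^2}{2}(y_p+y_q)^2+\tfrac{w^2}{4}(y_p-y_q)^2+w^2\sum_{j<2d}y_{z_j}^2+\big(\tfrac\eta2y_{z_{2d}}+(1-\eta)y_s\big)^2.$$

For large $L$ we have $w\le1-\eta$, and therefore $\|B_3\|\le1-\eta/2$.

Every entry of $B_2$ contains the factor $\lambda$, and $\|B_2\|\le\lambda2^{O(L)}$ independently of $d$. Taking $\lambda=2^{-C_2L}$ with a large integer $C_2$ gives $\|B_2\|\le\eta/4$ and, by (10), $\lambda\|f\|_\rho\le1$. Finally, $2\le\|b\|^2\le2+\frac1{64}+\lambda^2<4$. ∎

## 5 Lower bounds above the threshold

We first describe the iterates for (12). Positive scaling commutes with absolute values. By (6), the iterates are therefore obtained from (12) by multiplying the constant terms by $\theta$ and applying $H$ to the other terms. We use the same letters for the unknowns and their signals. Then

$$x_1=\theta,\qquad x_2=\tfrac12H\theta,\qquad P_j|X_j|=o_j,\qquad q=p+\theta,$$

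and

$$\begin{aligned}
p&=H\big(\tfrac{1-\eta}{2}(|p|+|p+\theta|-\theta)+f\big),\\
z_1&=w\lambda H\varphi,\qquad z_{j+1}=wH|z_j|,\\
s&=\theta+H\big((1-\eta)|s|+\tfrac\eta2|z_{2d}|\big),
\end{aligned} \tag{13}$$

where

$$\varphi=\tfrac12(|p|-|p+\theta|+\theta)=\min\{\max\{-p,0\},\theta\}.$$

In particular, the signals $z_j$ remain zero until $p$ has become negative.

**Lemma 5** *For a tame pair, the following relations hold at all times up to $T$:*

$$p\ge\Gamma f,\qquad s=s_0+\tfrac\eta2\Gamma|z_{2d}|,\qquad r_n=\eta s-\tfrac\eta2|z_{2d}|-\mathbf 1. \tag{14}$$

*Here $r_n$ is the last component of the residual, and $s_0=\theta+(1-\eta)\Gamma\theta$ satisfies $0\le\eta s_0\le\frac12$. Consequently, if $p^{(j)}\ge0$ for all $j\le k$, where $k\le T$, then $\|r^{(k)}\|\ge\frac12$.*

*Proof* Put

$$f'=\tfrac{1-\eta}{2}\big(|p|+|p+\theta|-\theta-2p\big)\ge0.$$

The first equation of (13) becomes $p=H((1-\eta)p+f+f')$, that is,

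$$p=\Gamma(f+f'). \tag{15}$$

Lemma 2 now gives $p\ge\Gamma f$ up to time $T$.

The signal $s_0+\frac\eta2\Gamma|z_{2d}|$ solves the last equation of (13) with $s$ in place of $|s|$. It is nonnegative up to time $T$ by Lemma 2, so it equals $s$ there. The formula for $r_n$ follows from (12). Lemma 2 also gives $0\le\eta s_0\le\eta(2+1600T^2)\le\frac12$.

If $p\ge0$ up to time $k$, then $z_{2d}$ vanishes up to time $k$. Hence $r_n^{(k)}\le-\frac12$. ∎

The next lemma disposes of the remaining parameters. It is needed because a divergent iteration might still pass the stopping test at some step.

**Lemma 6** *If the pair is not tame, then $\|r^{(k)}\|\ge\frac12$ for all $k\le T$.*

*Proof* The pair has $\omega\ge2$, so $\gamma=-g\ge1$. Suppose that $\|r^{(k)}\|<\frac12$ for some $k\le T$. By (12), $r_n^{(k)}\le\eta|s^{(k)}|-1$, and therefore

$$\|x^{(k)}\|>\frac1{2\eta}=2^{49}T^{13}. \tag{16}$$

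In particular, $k\ge2$. The first two components of $r^{(k)}$ are $-c^k$ and $-\frac12E^{(k)}$, so $|c|^k<\frac12$ and $|E^{(k)}|<1$.

If $c\le0$, then (7) expresses $-E(-\zeta)$ as a product of series with nonnegative coefficients. This gives $|E^{(k)}|\ge\gamma^{k-1}\ge1$, a contradiction. Hence $0<c<1$, and $c^k<\frac12$ implies $1-c>1/(2k)$. Partial fractions in (7) give

$$E^{(k)}=(1-c)\big(R_1g^{k-1}+R_2kc^{k-1}+(1-R_1-R_2)c^{k-1}\big),$$

where

$$R_1=\frac{(1-c)\gamma^2}{(\gamma+c)^2}\in\Big[\frac{1-c}4,1\Big],\qquad R_2=\frac{c(1+\gamma)}{c+\gamma}\in[0,1].$$

Since $(1-c)kc^{k-1}\le1$, we obtain $1>\frac14(1-c)^2\gamma^{k-1}-2$. Thus

$$\gamma^{k-1}\le48k^2,\qquad\gamma\le192,\qquad\kappa\le193(1-c).$$

If $c\gamma^2\le1$, then $|cg|\le\sqrt c$ and $1+cg\ge(1-c)/2$, so the pair would be tame. Hence $c>\gamma^{-2}$.

For $j\ge1$, (5) gives

$$x^{(j+1)}=(c+g)x^{(j)}-cg\,x^{(j-1)}+\kappa(B|x^{(j)}|+b).$$

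The increments $D_j=\|x^{(j+1)}-x^{(j)}\|$ therefore satisfy

$$D_j\le(|c+g|+\kappa)D_{j-1}+|cg|D_{j-2}\qquad(j\ge2).$$

From (6), $D_0\le2$ and $D_1\le2+2\kappa\le2^9$. The sum of the coefficients in the recursion is

$$1+2(\gamma-c)\le1+2(\gamma-\gamma^{-2})\le1+6(\gamma-1)\le\gamma^6.$$

It follows that $D_j\le2^9\gamma^{6j}$, and so $\|x^{(k)}\|\le2^9k(48k^2)^6\le2^{43}T^{13}$. This contradicts (16). ∎

We can now show that the iteration count reproduces the truth table of $\Phi$.

**Theorem 2** *Fix $\varepsilon\in(0,1/8]$ and an admissible arc $\Lambda$. There are constants $C,L_0$ with the following property. For all integers $L\ge L_0$ and $1\le m\le L$, there exist points $\pi_a\in\Lambda$ for $a\in\{0,1\}^m$, and assignments $a^{(0)}(\pi),a^{(1)}(\pi),\dots$ for every $\pi\in(0,\infty)^2$, such that the following holds.*

*From any 3-CNF formula $\Phi$ with $m$ variables and at most $L$ clauses, one can compute in time polynomial in $L$ a rational equation $x-B|x|=b$ of order $n$, with $O(n)$ nonzero entries and*

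$$L\le n\le C(m^2+L),\qquad\|B\|\le1-2^{-CL},$$

*for which:*

1. *if $a$ satisfies $\Phi$, then $\mathrm{IT}_\varepsilon(\pi_a)\le CL$;*
2. *if $a$ does not satisfy $\Phi$, then $\mathrm{IT}_{1/4}(\pi_a)>2^L$;*
3. *if $\pi\in(0,\infty)^2$ and $\mathrm{IT}_{1/4}(\pi)=k\le2^L$, then one of $a^{(0)}(\pi),\dots,a^{(k-1)}(\pi)$ satisfies $\Phi$.*

*Proof* We use the equation (12). Its entries have $O(L)$ bits, and Lemma 4 gives the norm bound. Since $\|b\|<2$, the stopping test with tolerance $\frac14$ fails whenever $\|r^{(k)}\|\ge\frac12$.

*Proof of (3).* Let $a^{(j)}(\pi)=a(v)$, where $v$ consists of the last $2m$ entries of $(Ho_m)^{(j)}$. These assignments do not depend on $\Phi$. Suppose that none of the first $k$ satisfies $\Phi$. By Lemma 3, $f^{(j)}\ge0$ for $j<k$. If $\pi$ is tame, Lemma 5 gives $p\ge0$ up to time $k$, and hence $\|r^{(k)}\|\ge\frac12$. Otherwise Lemma 6 gives the same bound. In both cases the test fails at step $k$.

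*Proof of (2).* Fix $a$. By continuity, there is a subarc $\Lambda_a\subset\Lambda$ that $t$ maps onto $t_a([0,\frac12])$. On this subarc, the relation $t=t_a(\xi)$ defines a continuous function $\xi$ that takes both values $0$ and $\frac12$. We shall choose $\pi_a$ in $\Lambda_a$.

At every point of $\Lambda_a$, (13) gives $p^{(k)}=0$ for $k\le m+3$ and $p^{(m+4)}=\kappa\psi^{(m+3)}$. By (11) and (14),

$$p^{(k)}\ge0\qquad(m+5\le k\le T). \tag{17}$$

If $a$ does not satisfy $\Phi$, then $p^{(m+4)}\ge0$ by (9). Lemma 5 now proves (2) on all of $\Lambda_a$.

*Choice of $\pi_a$.* On $\Lambda_a$, define

$$\varphi_*=\min\{\kappa^{m+2}\theta^{(2)}2^{-m}\xi,\ \theta^{(m+4)}\},\qquad Z=\lambda\varphi_*w^{2d}S^d\zeta^{m+4}.$$

Neither depends on $\Phi$. By Lemma 1, $Z\ge0$ and

$$\sum_kZ^{(k)}=\lambda\varphi_*(w^2G)^d.$$

Let $\Gamma_->0$ be a constant lower bound for $\Gamma_1,\dots,\Gamma_T$ on $\Lambda$. Where $\xi=\frac12$, we have $\lambda\varphi_*\ge2^{-O(L)}$, independently of $d$. Since $w^2\min_\Lambda G>1$, we can fix $C_3$, and thus $d=C_3L$, so that

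$$\sum_kZ^{(k)}\ge1+\frac{2}{\eta^2\Gamma_-}\qquad\text{where }\xi=\tfrac12. \tag{18}$$

With $d$ fixed, $\|Z\|_\rho\le2^{O(L)}$. Take $K=C_4L\ge m+5$, with an integer $C_4$ so large that $\sum_{k\ge K}Z^{(k)}\le\rho^K\|Z\|_\rho\le1$. One more lower bound on $C_4$ is imposed at the end of the proof. For large $L_0$ we have $K\le T$.

The function

$$\Sigma=\eta\big(s_0+\tfrac\eta2\Gamma Z\big)^{(K)}$$

is continuous on $\Lambda_a$ and independent of $\Phi$. It is at most $\frac12$ where $\xi=0$. By (18), it is at least $1$ where $\xi=\frac12$. Choose $\pi_a\in\Lambda_a$ with $\Sigma(\pi_a)=1$.

*Proof of (1).* Let $a$ satisfy $\Phi$, and run the method at $\pi_a$. By (9) and (17), $\varphi=\varphi_*\zeta^{m+4}$ up to time $T$. Applying Lemma 1 repeatedly in (13), we obtain $z_{2d}=Z$ up to time $T$. Thus $\eta s^{(K)}=1$, and (14) gives

$$|r_n^{(K)}|=\tfrac\eta2Z^{(K)}\le2^{O(L)}\rho^K.$$

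Next consider the rows of $\lambda p$ and $\lambda q$. Since $p^{(K)}\ge0$, their residuals are

$$\lambda\big(\eta p^{(K)}-f^{(K)}\big)\qquad\text{and}\qquad\lambda\big(\eta p^{(K)}-f^{(K)}-c^K\big).$$

Up to time $T$, the signal $f'$ in (15) vanishes except at time $m+4$, where it is at most $2|p^{(m+4)}|=2\kappa|f^{(m+3)}|$. Hence (15) and Lemma 4 give $\lambda|p^{(K)}|=O(\lambda\|f\|_\rho)=O(1)$. These two residuals are therefore $O(\eta+\rho^K)$.

For the other rows we use the following consequence of (6):

$$r=(\theta-\mathbf 1)b+(H-1)B|x|.$$

In these rows, $B|x|$ is a linear combination of $\theta$, $\varphi$, the $|z_j|$ and the components of the $o_j$, with coefficients of total size at most $2^{O(L)}$. We have $(H-1)\theta=-E$. Each of $\theta-\mathbf 1$, $E$, $\varphi$, $z_j$ and $o_j$, truncated at time $T$, has $\rho$-norm at most $2^{O(L)}$. So these components of $r^{(K)}$ are at most $2^{O(L)}\rho^K$.

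Altogether,

$$\|r^{(K)}\|\le2^{O(L)}\rho^K+O(\eta),$$

where the implied constants do not depend on $C_4$. Taking first $C_4$ and then $L_0$ large makes the right side at most $\varepsilon<\varepsilon\|b\|$. This proves the theorem. ∎

The last inequality is strict, so conclusion (1) also holds in a neighborhood of $\pi_a$. In particular, it holds for some rational parameters.

**Corollary 1** *Fix $\varepsilon\in(0,1/8]$ and a set $\mathcal D\subset(0,\infty)^2$ containing an admissible arc. There are constants $C,\sigma>0$ such that, for rational equations $x-B|x|=b$ with $\|B\|<1$ and $O(n)$ nonzero entries, it is NP-hard to distinguish the cases*

$$\min_{\pi\in\mathcal D}\mathrm{IT}_\varepsilon(\pi)\le Cn\qquad\text{and}\qquad\min_{\pi\in(0,\infty)^2}\mathrm{IT}_{1/4}(\pi)>2^{\sigma n}.$$

*Moreover, unless $\mathrm P=\mathrm{NP}$, there is no constant $J$ for which a polynomial-time algorithm always finds rational $\alpha,\omega>0$ with*

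$$\mathrm{IT}_{1/4}(\alpha,\omega)\le n^J\min_{\pi\in\mathcal D}\mathrm{IT}_\varepsilon(\pi).$$

*Proof* Given a 3-CNF formula with $m$ variables and $M$ clauses, apply Theorem 2 with $L=\max\{L_0,m^2+M\}$. Then $L\le n\le2CL$. A satisfiable formula gives the first case by (1). An unsatisfiable formula gives the second case by (3), with $\sigma=1/(2C)$.

If the stated algorithm existed, we could run (5) with its output for $Cn^{J+1}$ steps in exact arithmetic, in polynomial time. For large $n$, the test with tolerance $\frac14$ would be passed exactly when the formula is satisfiable. ∎

The next bound needs no complexity assumption. By a *trial procedure* we mean one that repeatedly chooses positive parameters and runs the method from zero for as many steps as it wishes. Its choices may be adaptive and random. It observes only whether the stopping test, with a tolerance of at most $\frac14$, has been passed.

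**Corollary 2** *Fix $\varepsilon\in(0,1/8]$ and an admissible arc $\Lambda$. For every large $m$ there are $2^m$ equations $x-B|x|=b$ of a common order $O(m^2)$, each with $\|B\|<1$ and $\min_\Lambda\mathrm{IT}_\varepsilon\le Cm$, such that:*

1. *on a uniformly chosen member of this family, a trial procedure performing at most $R$ steps in total passes the test with probability at most $R2^{-m}$;*
2. *any set that contains, for each member, a pair with $\mathrm{IT}_{2\varepsilon}\le Cm$ has at least $2^m/(Cm)$ elements.*

*Proof* Take $L=m$. For each assignment $a$, use the formula of $m$ unit clauses whose only solution is $a$.

For (1), we may assume $R\le2^m$. Fix the random choices of the procedure, and consider the runs it makes when every test fails. To a run of $k$ steps at $\pi$, attach the assignments $a^{(0)}(\pi),\dots,a^{(k-1)}(\pi)$. This gives a list of at most $R$ assignments that does not depend on $a$. If $a$ is not on the list, Theorem 2(3) shows that all these runs do fail. Averaging proves (1).

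Similarly, one pair can pass the test within $Cm$ steps on at most $Cm$ members of the family. This proves (2). ∎

**Remark 3** By Remark 1, both corollaries apply to the FPI and SOR-like methods with $\omega$ in any nondegenerate subinterval of $(1,2)$, while Theorem 1 applies for $\omega\le1$. For the unrelaxed shift-splitting method, the corollaries apply on any nondegenerate subinterval of $0<\alpha<1$, while Theorem 1 applies for $\alpha\ge1$.

**Remark 4** The Picard iteration, $(\alpha,\omega)=(1,1)$, satisfies $\|r^{(k)}\|\le\|B\|^k\|b\|$. It therefore stops within $\lceil\ln(1/\varepsilon)/(1-\|B\|)\rceil$ steps. Hence an exponential gap is possible only if $1-\|B\|$ is exponentially small. On the equations of Corollary 1 this bound is $2^{O(n)}$, so the gap proved for them is best possible up to the constant in the exponent.

**Remark 5** The hardness does not come from solving the GAVE. For every formula, the solution of (12) is

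$$x_1=q=1,\qquad x_2=\tfrac12,\qquad X_0=Q_0(1,1)^{\mathrm T},\qquad s=1/\eta,$$

with all other unknowns equal to zero. The formula affects only how the iterates approach this point.

## 6 Conclusion

For $A=I$, $\|B\|<1$, zero initial vectors and a fixed tolerance $\varepsilon\le1/8$, the curve $\omega=2\alpha/(1+\alpha)$ separates two kinds of behavior of the FPI-SS method. On and below it, a polynomial grid finds parameters that are optimal up to a doubling of the tolerance. Once the parameter set contains an admissible arc above it, the optimal iteration count is NP-hard to approximate within an exponential factor. Thus, unless $\mathrm P=\mathrm{NP}$, the problem of finding quasi-optimal parameters raised in [6] has no general polynomial-time solution when quality is measured by the iteration count.

These are worst-case results in exact arithmetic, and the matrices $B$ used here are nonsymmetric. We do not know whether similar lower bounds hold for symmetric data, or for the M-matrix complementarity problems tested in [6].

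## References

1. Rohn, J.: A theorem of the alternatives for the equation $Ax+B|x|=b$. Linear Multilinear Algebra **52**(6), 421–426 (2004)
2. Mangasarian, O.L.: Absolute value programming. Comput. Optim. Appl. **36**(1), 43–53 (2007)
3. Rohn, J., Hooshyarbakhsh, V., Farhadsefat, R.: An iterative method for solving absolute value equations and sufficient conditions for unique solvability. Optim. Lett. **8**(1), 35–44 (2014)
4. Ke, Y.-F., Ma, C.-F.: SOR-like iteration method for solving absolute value equations. Appl. Math. Comput. **311**, 195–202 (2017)
5. Ke, Y.-F.: The new iteration algorithm for absolute value equation. Appl. Math. Lett. **99**, 105990 (2020)
6. Li, X., Li, Y.-X., Dou, Y.: Shift-splitting fixed point iteration method for solving generalized absolute value equations. Numer. Algorithms **93**, 695–710 (2023)
7. Bai, Z.-Z., Yin, J.-F., Su, Y.-F.: A shift-splitting preconditioner for non-Hermitian positive definite matrices. J. Comput. Math. **24**(4), 539–552 (2006)
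8. Li, X., Chen, C., Han, D.: A generalization of the relaxation-based matrix splitting iterative method for solving the system of generalized absolute value equations. arXiv:2312.10891 (2023)
9. Chen, C., Yu, D., Han, D.: Optimal parameter for the SOR-like iteration method for solving the system of absolute value equations. arXiv:2001.05781 (2020)
10. Liu, J., Luo, T., Chen, C., Han, D.: SOR-like iteration and FPI are consistent when they are equipped with certain optimal iterative parameters. arXiv:2412.12608 (2024)
11. Gupta, R., Roughgarden, T.: A PAC approach to application-specific algorithm selection. SIAM J. Comput. **46**(3), 992–1017 (2017)
12. Khodak, M., Chow, E., Balcan, M.-F., Talwalkar, A.: Learning to relax: setting solver parameters across a sequence of linear system instances. In: International Conference on Learning Representations (2024)
13. Sharma, D.: Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887 (2026)
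14. Bartlett, P.L., Maiorov, V., Meir, R.: Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Comput. **10**(8), 2159–2173 (1998)
15. Telgarsky, M.: Benefits of depth in neural networks. In: Conference on Learning Theory, pp. 1517–1539 (2016)
16. Katz, G., Barrett, C., Dill, D.L., Julian, K., Kochenderfer, M.J.: Reluplex: an efficient SMT solver for verifying deep neural networks. In: Computer Aided Verification, pp. 97–117 (2017)
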